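# The Minimax Value of an Objective Bound in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several Bayesian optimization methods use a known bound on the optimal function value. In this paper, we study how many evaluations such a bound can save in the worst case, for randomized algorithms and objectives with values in $[-1,1]$. With noiseless observations, a bound of width $\rho$ saves at most a factor of order $1/\rho$. We construct nonstationary kernels whose reproducing kernel Hilbert space (RKHS) balls attain this factor at any fixed accuracy $\varepsilon\le1/4$. For these kernels, $O(n)$ evaluations suffice with a bound of width $2^{-n}$, whereas $\Omega(n2^n)$ are necessary without one. For a single continuous kernel on $[0,1]$, knowing the optimal value reduces the cost of accuracy $\varepsilon$ from $\exp(\Omega(\varepsilon^{-3}))$ to $O(\varepsilon^{-4})$. Furthermore, we show that standard Gaussian noise limits the saving on every convex, equicontinuous class on a compact domain. If $n\ge\varepsilon^{-2}$ evaluations achieve accuracy $\varepsilon$ with the bound, then $O(n\min\{1/\rho,\sqrt n\log(2/\varepsilon),H\})$ achieve accuracy $2\varepsilon$ without it, where $H$ is the logarithm of the size of a discretization of the domain. At fixed small accuracy, there are convex classes that attain the first two terms up to constants and the third up to a factor of $\log n$.

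## 1. Introduction

Bayesian optimization (BO) searches for the maximum of an expensive black-box function using few evaluations. Its worst-case guarantees are stated for a class of functions that represents prior knowledge, most often the unit ball of an RKHS (Srinivas et al., 2010; Bull, 2011). Smoothness, periodicity, monotonicity, and concavity all define convex classes. Knowledge that the optimal value lies in a given interval is of a different type, because the functions that satisfy it need not form a convex set.

Jeong and Kim (2021) incorporated this knowledge into a surrogate model, the objective bound conditional Gaussian process (OBCGP). Other models and acquisition functions for the same purpose were proposed by Nguyen and Osborne (2020), Nguyen et al. (2021), and Wang et al. (2025). These methods perform well in experiments, but the regret bound of the OBCGP has the same rate as that of the standard Gaussian process. Moreover, the usual lower bounds for the Matérn and squared exponential kernels use bumps of a common height (Bull, 2011; Scarlett et al., 2017), so they persist when the optimal value is known. Provable benefits are available for cumulative regret, namely bounded regret with finitely many arms (Bubeck et al., 2013) and adaptation to unknown smoothness (Locatelli and Carpentier, 2018). To our knowledge, it has remained open whether an objective bound can substantially reduce the minimax number of evaluations needed to find a good point, for any kernel or any convex class.

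In this paper, we show that it can, and we determine the largest possible saving. The result is unexpected because, for deterministic noiseless algorithms on a convex class, bisection replaces the bound at logarithmic cost. For randomized algorithms, we construct RKHS balls on which nothing is substantially better than trying every possible bound in turn. The resulting gap is exponential. With noise of unit variance, we show that the gap on convex classes is at most that between $n$ and $n^{3/2}$ at fixed accuracy, and that this exponent is exact. The saving is then also at most of the order of the logarithm of the domain size.

Our constructions use points of low value that carry information about the maximizer, a familiar device in structured bandits (Amin et al., 2011). The new mechanism is that the height of a peak identifies the region in which it lies. Mixing functions changes the height, which is why convexity appears to rule out this mechanism. However, random hashing can measure the change without revealing the region. We use the sketch of Charikar et al. (2002) and the adaptive recovery method of Indyk et al. (2011) as components. Our bound in terms of the domain size uses the information-ratio method of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015), Lattimore and Szepesvári (2019), and Foster et al. (2022).

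## 2. Methodology

### 2.1. Review of the Minimax Setting

Let $\Omega$ be a compact metric space, possibly finite, and let $\mathcal F$ be a class of continuous functions $f:\Omega\to[-1,1]$. We write $f^*=\max_x f(x)$ and call $x$ *$\varepsilon$-optimal* if $f(x)\ge f^*-\varepsilon$. For a kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $k(x,x)\le1$, the RKHS ball is the convex class $\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$.

An algorithm selects query points adaptively, possibly at random, and then recommends a point. It must respect its budget on every input. We define $N(\varepsilon)$ as the smallest budget with which some algorithm recommends an $\varepsilon$-optimal point with probability at least $0.9$ for every $f\in\mathcal F$. We consider two observation models.

**Case 1. Noiseless observations.** A query at $x$ returns $f(x)$, as in Jeong and Kim (2021).

**Case 2. Noisy observations.** A query at $x$ returns $f(x)$ plus independent standard Gaussian noise.

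Throughout, $c$ and $C$ denote positive absolute constants, and $C_\varepsilon$ denotes a constant that depends only on $\varepsilon$. Their values may change from line to line.

### 2.2. Objective Bounds

An objective bound of width $\rho\in[0,1]$ is the knowledge that $l_p\le f^*\le u_p$, where $u_p=l_p+\rho$. We define $N_\rho(\varepsilon)$ as the smallest budget such that, for every $l_p$, some algorithm meets the above guarantee on all $f\in\mathcal F$ that satisfy the bound. Thus, $N_0\le N_\rho\le N$, and $N_0$ corresponds to exact knowledge of $f^*$.

In Case 1, we can cover $[-1,1]$ by intervals of width $\rho>0$, run the algorithm for each, and return the best recommendation. For every class, this gives

$$N(\varepsilon)\le\lceil2/\rho\rceil\,(N_\rho(\varepsilon)+1).\tag{1}$$

For deterministic algorithms on a convex class, $\lceil\log_2(2/\rho)\rceil+1$ runs suffice instead. To see this, run the algorithm with $l_p$ equal to the midpoint $m$ of the current interval, and evaluate its recommendation. If the value is at least $m-\varepsilon$, only the upper half of the interval remains unresolved. Otherwise, no function consistent with the data has maximum $m$. By convexity, the maxima of the consistent functions form an interval, so they all lie on one side of $m$. In both situations the interval is halved, and one more run suffices once its width is at most $\rho$. We will see that no such reduction exists for randomized algorithms.

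## 3. Constructions

Both constructions start from a finite set $U$ of possible peaks. Each $u\in U$ has a label $\lambda(u)=(j(u),i(u))$ in $\{1,\dots,J\}\times\{1,\dots,M\}$. We write $K=JM$ and $U_\lambda=\{u:\lambda(u)=\lambda\}$. The peak $u$ has height $v_{j(u)}$, where

$$v_j=\frac{J+j}{2J}\in(1/2,1].$$

The domain contains three types of points. *Main points* carry the peaks. *Label points* help to locate a peak once its label is known. *Hash points* measure the weight of a peak. We choose the labels using the following lemma, so that hash points reveal little about them.

**Lemma 1.** *For any nonempty family $\mathcal C$ of subsets of $U$, there is a labeling such that, with $T=\log(2K|\mathcal C|)$,*

$$|A\cap U_\lambda|\le 2|A|/K+T\quad\text{for all }A\in\mathcal C\text{ and all labels }\lambda.$$

All proofs are provided in the Supplementary Materials.

### 3.1. Construction for Case 1

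For an integer $n\ge1$, set $J=2^n$, $M=n$, $q=J^2$, and $D=20nK$. Let $U$ be the field with $2^D$ elements, written as bit strings. A *hash pair* $(h,\sigma)$ is specified by $a,b,a',b'\in U$. Here, $h(u)$ consists of the first $2n$ bits of $au+b$, and $\sigma(u)=\pm1$ is given by the first bit of $a'u+b'$. For a uniformly random pair, $h$ and $\sigma$ are independent, and each has uniform, pairwise independent values.

Let $\Gamma\subset[-1,1]$ be a finite set that contains $0$, $\pm1$, and the coefficients used by Lemma 2 below in dimensions $q$ and $|U|$. The finite domain $\Omega_n\subset\mathbb R^U$ consists of

- the main points $\pm v_{j(u)}e_u$, where $e_u$ is a coordinate vector;
- the label points $\gamma/(2|U|)$, where $\gamma\in\Gamma^U$ is supported on a single set $U_\lambda$;
- the hash points $(\gamma_{h(u)}\sigma(u))_{u\in U}/(2|U|)$, where $(h,\sigma)$ is a hash pair and $\gamma\in\Gamma^q$.

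We apply Lemma 1 to the family of sets obtained by prescribing $(h(u),\sigma(u))$ for at most $K$ hash pairs. The class $\mathcal F$ is the RKHS ball of the linear kernel on $\Omega_n$. Label and hash points have $\ell_1$ norm at most $1/2$. Therefore, for $f=\langle\theta,\cdot\rangle$,

$$f^*=\max_{u\in U}v_{j(u)}|\theta_u|.\tag{2}$$

We write $f_u=\langle e_u,\cdot\rangle$.

### 3.2. Construction for Case 2

Fix $\varepsilon\in(0,1/8]$ and integers $J\ge10$ and $n\ge J^2$. Let $q\in[n,2n]$ be a prime, and set $M=q$. Let $U$ be the set of polynomials over $\mathbb F_q$ of degree less than $10J$, each encoded by a distinct string of $B=\lceil10J\log_2q\rceil$ bits. We define $f_u$ to have the value

- $v_{j(u)}\mathbf 1\{u=u'\}$ at the main point $u'\in U$;
- $\varepsilon\mathbf 1\{\lambda(u)=\lambda,\ s\text{ is a prefix of }u\}$ at the label point $(\lambda,s)$, where $s$ is a possibly empty string of at most $B$ bits;
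- $\varepsilon\mathbf 1\{u(z)=y\}$ at the hash point $(z,y)\in\mathbb F_q^2$.

We apply Lemma 1 to the family of sets defined by at most $K$ conditions of the form $u(z)=y$ or $u(z)\ne y$. The class $\mathcal F$ consists of all convex combinations $\sum_uw_uf_u$.

## 4. Search Procedures

The algorithms that use the objective bound have three steps. First, they use hash points to obtain a short list containing an estimate of the weight of the optimal peak, which is $|\theta_u|$ in Case 1 and $w_u$ in Case 2. Because $f^*$ is this weight multiplied by $v_{j(u)}$, the bound leaves few possibilities for $j(u)$. Second, they scan the $M$ labels associated with each remaining $j$. Third, they locate the peak within its label. These steps use the following two procedures.

**Lemma 2 (Indyk et al., 2011).** *Let $V$ be a finite set and $\alpha\in(0,1]$. There is a randomized procedure that makes at most $C\alpha^{-2}\log(2+\log|V|)$ adaptive, exact linear measurements of $\theta\in\mathbb R^V$ and returns at most $C\alpha^{-2}$ indices. Its coefficients belong to a finite subset of $[-1,1]$ that depends only on $|V|$. If $\|\theta\|_2\le1$, any given index $u$ with $|\theta_u|\ge\alpha$ is returned with probability at least $0.99$.*

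**Lemma 3.** *In Case 2, suppose that $Q$ points have values $\varepsilon w_1,\dots,\varepsilon w_Q$, where $w_i\ge0$ and $\sum_iw_i\le1$. There is a procedure that makes at most $C_\varepsilon Q$ evaluations and returns at most $16/\varepsilon$ points. Any given point with $w_i\ge\varepsilon$ is returned with probability at least $0.99$.*

Lemma 3 is a variant of median elimination (Even-Dar et al., 2006). We also use the original guarantee of that method. In Case 2, it selects, among $Q$ given points, one within $\varepsilon/10$ of the best, with probability at least $0.95$ and with at most $CQ/\varepsilon^2$ evaluations.

## 5. Complexity Bounds

### 5.1. Bounds for Case 1

**Theorem 1.** *Consider noiseless observations and the RKHS ball of Section 3.1. For all $n\ge1$, $\varepsilon\in(0,1/4]$, and $\rho\in[2^{-n},1]$,*

$$0.3\,\rho\,n2^n-1\ \le\ N_\rho(\varepsilon)\ \le\ C\varepsilon^{-4}\rho\,n2^n.$$

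*In particular, $N_0(\varepsilon)\le C\varepsilon^{-4}n$, whereas $N(\varepsilon)\ge0.3\,n2^n-1$.*

At fixed accuracy, the cost is therefore proportional to the width of the bound over an exponentially large range. This shows that Eq. (1) is sharp up to a constant, even for RKHS balls. By combining these examples, we obtain one kernel for which the objective bound changes the convergence rate from logarithmic to polynomial.

**Corollary 1.** *There is a continuous kernel on $[0,1]$, with $k(x,x)\le1$, whose RKHS ball satisfies, for noiseless observations and all $\varepsilon\in(0,1/8]$,*

$$N_0(\varepsilon)\le C\varepsilon^{-4}\qquad\text{and}\qquad N(\varepsilon)\ge\exp(c\,\varepsilon^{-3}).$$

### 5.2. Bounds for Case 2

**Theorem 2.** *Consider standard Gaussian noise and a convex, equicontinuous class $\mathcal F$. Let $\varepsilon\in(0,1]$ and $\rho\in[0,1]$. Let $\Omega_0\subseteq\Omega$ be a finite set that contains an $(\varepsilon/10)$-optimal point of every $f\in\mathcal F$, and set $H=\log(2|\Omega_0|)$. If $n\ge\max\{N_\rho(\varepsilon),\varepsilon^{-2}\}$, then*

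$$N(2\varepsilon)\le C\,n\,\min\Big\{\frac1\rho,\ \sqrt n\,\log\frac2\varepsilon,\ H\Big\}.$$

For a finite domain, equicontinuity is automatic, and we can take $\Omega_0=\Omega$. For a convex class on $[0,1]^d$ with Lipschitz constant $L$ in the maximum norm, a grid gives $H=O(d\log(2+L/\varepsilon))$. Thus, with noise and in fixed dimension, even exact knowledge of the optimal value cannot improve the exponent of the minimax rate on any such class. Without a restriction on the domain, a polynomial saving is possible.

**Theorem 3.** *Consider standard Gaussian noise. For $\varepsilon\in(0,1/8]$ and integers $J\ge10$ and $n\ge J^2$, the convex class of Section 3.2 satisfies*

$$\log|\Omega|\le CJ\log n,\qquad N_{1/J}(\varepsilon)\le C_\varepsilon n,\qquad N(2\varepsilon)\ge Jn/30-1.$$

At fixed $\varepsilon$, Theorem 3 attains the first term of Theorem 2 with $\rho=1/J$, and the second with $n=J^2$, up to constants. It attains the third up to a factor of $\log n$. Hence, $3/2$ is the exact worst-case exponent relating the costs with and without the optimal value.

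## 6. Conclusion

In this paper, we quantified the worst-case value of a bound on the optimal function value. Without noise, the bound can reduce the number of evaluations exponentially, even on an RKHS ball. With noise of unit variance, the largest gap on convex classes at fixed accuracy is that between $n$ and $n^{3/2}$, and the saving is at most logarithmic for Lipschitz classes in fixed dimension. These results concern optimal algorithms, rather than the OBCGP itself. Our kernels are specially constructed and nonstationary, and the algorithm for Case 1 relies on very precise observations. The class in Theorem 3 is not an RKHS ball. Whether a polynomial saving occurs for an RKHS ball with unit noise is left for future work.

## References

Amin, K., Kearns, M., and Syed, U. (2011). Bandits, query learning, and the haystack dimension. In *Conference on Learning Theory*.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Conference on Learning Theory*.

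Bubeck, S., Perchet, V., and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. In *Conference on Learning Theory*.

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, 12:2879–2904.

Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. In *International Colloquium on Automata, Languages and Programming*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. (2022). On the complexity of adversarial decision making. In *Advances in Neural Information Processing Systems*.

Indyk, P., Price, E., and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. In *IEEE Symposium on Foundations of Computer Science*.

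Jeong, T. and Kim, H. (2021). Objective bound conditional Gaussian process for Bayesian optimization. In *International Conference on Machine Learning*, PMLR 139.

Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. In *Conference on Learning Theory*.

Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. In *Conference on Learning Theory*.

Nguyen, V., Deisenroth, M. P., and Osborne, M. A. (2021). Gaussian process sampling and optimization with approximate upper and lower bounds. *arXiv preprint arXiv:2110.12087*.

Nguyen, V. and Osborne, M. A. (2020). Knowing the what but not the where in Bayesian optimization. In *International Conference on Machine Learning*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30.

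Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. In *Conference on Learning Theory*.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*.

Wang, H., Branke, J., and Poloczek, M. (2025). Respecting the limit: Bayesian optimization with a bound on the optimal value. *Transactions on Machine Learning Research*.

## Supplementary Materials

### A. Proofs of the Lemmas

**Proof of Lemma 1.** Assign the labels independently and uniformly. For $Y=|A\cap U_\lambda|$, we have $E[e^Y]\le\exp((e-1)|A|/K)$. Hence, $P(Y>2|A|/K+T)\le e^{-T}$. The union of these $K|\mathcal C|$ events has probability at most $1/2$. ∎

**Proof of Lemma 2.** We include the argument of Indyk et al. (2011) in the form that we need. Let $R_0$ be a large absolute constant, and set $R_{t+1}=R_t^{9/8}$ and $D_t=\lceil\sqrt{R_t}\rceil$. Assign the indices independently and uniformly to $\lceil1000R_0^2/\alpha^2\rceil$ groups, and process each group separately.

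In round $t=0,1,\dots$, give each index $w$ in the current set $S$ an independent uniform sign $s_w$ and an independent uniform integer $r_w\in\{1,\dots,D_t\}$. Measure

$$a=\sum_{w\in S}s_w\theta_w,\qquad b=\sum_{w\in S}s_w\frac{r_w}{D_t}\theta_w.$$

Retain the indices for which $r_w$ is the integer nearest to $D_tb/a$, and retain none if $a=0$. Stop after the first round with $D_t\ge1000|V|$, and return the remaining index if it is unique. There are at most $C\log(2+\log|V|)$ rounds.

For the group of $u$, consider the condition

$$u\in S\quad\text{and}\quad\|\theta_{S\setminus\{u\}}\|_2\le|\theta_u|/R_t.$$

By Markov's inequality, it holds at $t=0$ with probability at least $0.999$. Suppose that it holds at round $t$, and let $a'$ and $b'$ be the contributions of $S\setminus\{u\}$ to $a$ and $b$. By Chebyshev's inequality, both are at most $|\theta_u|/(5D_t)$ in absolute value, except with probability $50D_t^2/R_t^2\le200/R_t$. In that case,

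$$\Big|\frac{D_tb}{a}-r_u\Big|=\frac{|D_tb'-r_ua'|}{|a|}\le\frac{0.4}{0.9}<\frac12,$$

so the retained set is $S'=\{w\in S:r_w=r_u\}$. We also have $E\|\theta_{S'\setminus\{u\}}\|_2^2\le\theta_u^2R_t^{-5/2}$. Thus, $S'$ violates the condition for round $t+1$ with probability at most $R_t^{-1/4}$. In the last round, $S'\ne\{u\}$ has probability at most $0.001$. The total failure probability is at most $0.002+\sum_t(200/R_t+R_t^{-1/4})$, which is below $0.01$ for large $R_0$. ∎

**Proof of Lemma 3.** In round $t=1,2,\dots$, suppose that $Q_t>16/\varepsilon$ points remain. Evaluate each $\lceil C\varepsilon^{-4}t\rceil$ times, so that the estimate of each $w_i$ has an error of at least $\varepsilon/4$ with probability at most $p_t=2^{-t}/500$. Retain the $\lceil Q_t/2\rceil$ points with the largest estimates.

The given point has an estimate above $3\varepsilon/4$, except with probability $p_t$. At most $2/\varepsilon\le Q_t/8$ points have $w_i>\varepsilon/2$. By Markov's inequality, at most $Q_t/4$ other points have an estimate above $3\varepsilon/4$, except with probability $4p_t$. Hence, the given point survives all rounds with probability at least $1-\sum_t5p_t=0.99$. Because $Q_{t+1}\le2Q_t/3$, the total cost is at most $C_\varepsilon Q$. ∎

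### B. Lower Bounds in Theorems 1 and 3

We draw $u$ uniformly from $U$ and take $f=f_u$. In both constructions, the only $(1/4)$-optimal point is the main point with value $v_{j(u)}$. We may provide exact observations, because an algorithm can add noise itself. By fixing its random seed, it suffices to bound the success probability of a deterministic algorithm. We count the recommendation as a final query, and let $Q\le K$ be the total number of queries.

Consider a modified run in which every main point and every label point is answered with zero. At a hash point, we branch on $(h(u),\sigma(u))$ in Case 1, and on whether $u(z)=y$ in Case 2. The branch determines the true answer at that point. The leaves of the resulting tree partition $U$ into sets of $\mathcal C$.

The main and label points queried on the path to a leaf involve at most $Q$ labels. If $u$ belongs to that leaf and has none of these labels, the true run coincides with the modified run, and the algorithm fails. By Lemma 1, a leaf $A$ therefore contains at most $Q(2|A|/K+T)$ successful $u$. For any collection of at most $P$ leaves,

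$$\Pr(\text{success and }u\text{ lies in one of these leaves})\le Q\Big(\frac2K+\frac{PT}{|U|}\Big).\tag{3}$$

**Case 1.** The tree has at most $P=(2q)^K\le2^{3nK}$ leaves. There are $2^{4D}$ hash pairs, so $|\mathcal C|\le(4q\,2^{4D})^K$ and $T\le8KD$. Consequently,

$$KPT\le160\,nK^3\,2^{3nK}\le2^{20nK}=|U|.$$

By Eq. (3), the success probability is at most $3Q/K$.

The interval $(1/2,1]$ is covered by at most $1/\rho$ intervals of width $\rho$. One of them contains $f_u^*$ for at least a fraction $\rho$ of all $u$. An algorithm that is valid for this objective bound succeeds with probability at least $0.9\rho$ under the uniform distribution on $U$. Hence, $Q\ge0.3\rho K$. This inequality also holds if $Q>K$, which proves the lower bound in Theorem 1.

**Case 2.** Suppose that $Q\le K/30=Jq/30$. We may assume that no hash point is queried twice, because observations are exact. Specifying the times of the first $J$ positive hash answers determines the path up to the last of these times. Following that path requires $J$ distinct equalities $u(z)=y$, which hold together with probability at most $q^{-J}$. Thus, the leaves with at least $J$ positive answers have total probability at most

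$$\binom QJq^{-J}\le(e/30)^J<0.01.$$

There are at most $P=(Q+1)^J\le q^{2J}$ other leaves. Because $q\ge100$, $K\le q^{3/2}$, and $|\mathcal C|\le(2q^2+1)^K$, we have $T\le q^3$. Therefore, $KPT\le q^{10J}=|U|$. By Eq. (3), the success probability is at most $0.01+3Q/K\le0.11$. It follows that $N(2\varepsilon)\ge N(1/4)\ge Jn/30-1$. ∎

### C. Upper Bound in Theorem 1

If $f^*\le\varepsilon$, the point $0\in\Omega_n$ is $\varepsilon$-optimal, and we always include it among the final candidates. Otherwise, let $u$ attain the maximum in Eq. (2), so that $|\theta_u|>\varepsilon$. The following three steps find $u$.

*Step 1: restricting $j(u)$.* If $J<20/\varepsilon$, retain all values of $j$. Otherwise, draw a uniform hash pair and define $\beta\in\mathbb R^q$ by

$$\beta_y=\sum_{w:\,h(w)=y}\sigma(w)\theta_w.$$

Hash points provide exact measurements of $\beta$ with coefficients in $\Gamma$. Pairwise independence gives

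$$E\|\beta\|_2^2\le1,\qquad E\big(\beta_{h(u)}-\sigma(u)\theta_u\big)^2\le1/q=J^{-2}.$$

With probability at least $0.98$, we therefore have $\|\beta\|_2\le10$ and $\big||\beta_{h(u)}|-|\theta_u|\big|\le10/J\le\varepsilon/2$.

Apply Lemma 2 to $\beta/10$ with $\alpha=\varepsilon/20$, and measure each returned coordinate. For every returned $y$ with $|\beta_y|\ge\varepsilon/2$, retain the values of $j$ that satisfy

$$\big|v_j|\beta_y|-l_p\big|\le11\rho.$$

On the above event, $j(u)$ is retained whenever $h(u)$ is returned, because $\rho\ge1/J$. Consecutive values of $v_j|\beta_y|$ differ by at least $\varepsilon/(4J)$. Hence, at most $C\varepsilon^{-3}\rho J$ values of $j$ are retained in total. This bound also holds when $J<20/\varepsilon$. The step uses at most $C\varepsilon^{-2}n$ evaluations.

*Step 2: finding the label.* For every label $\lambda=(j,i)$ with a retained $j$, use label points to measure $\sum_{w\in U_\lambda}s_w\theta_w$ for seven independent vectors of uniform signs. Keep $\lambda$ if at least one measurement has absolute value at least $\varepsilon$.

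For $\lambda(u)$, each measurement passes with probability at least $1/2$, by the symmetry of $s_u$. The expected number of labels kept is at most $7\|\theta\|_2^2/\varepsilon^2$. If more than $700/\varepsilon^2$ are kept, which has probability at most $0.01$, we stop and recommend $0$. The step uses at most $C\varepsilon^{-3}\rho Jn$ evaluations.

*Step 3: finding the peak.* For each label kept, apply Lemma 2 with $\alpha=\varepsilon$ to the vector that equals $\theta$ on $U_\lambda$ and zero elsewhere. Evaluate both main points of every returned index, and recommend the best of these points and $0$. Because $\log(2+\log|U|)\le Cn$, the step uses at most $C\varepsilon^{-4}n$ evaluations.

The failure probability is at most $0.03+(2^{-7}+0.01)+0.01<0.1$. Since $\rho J\ge1$, the total cost is at most $C\varepsilon^{-4}\rho Jn$. ∎

### D. Proof of Corollary 1

For $s\ge1$, let $n_s=8^s$. Place the sets $2^{-s}\Omega_{n_s}$ in mutually orthogonal subspaces of $\ell_2$, which we call blocks. List their points block by block as $z_1,z_2,\dots$, so that $\|z_i\|\to0$. Define $\phi(1/(2i))=z_i$ and $\phi(1/(2i-1))=\phi(0)=0$, and interpolate linearly. The map $\phi$, and hence its kernel, is continuous. Every $\phi(x)$ has the form $tz_i$ with $t\in[0,1]$.

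Suppose that $f^*$ is known. For each $s$ with $2^{-s}\ge\varepsilon$, run the algorithm of Theorem 1 on block $s$, after multiplying the observations by $2^s$. Use $l_p=2^sf^*$, width $2^{-n_s}$, and accuracy $2^s\varepsilon/4$. Evaluate the recommendations, and return the best of them and the point $0$.

If $f^*\le\varepsilon$, the result is $\varepsilon$-optimal. Otherwise, one of these blocks contains a maximizer, and its run succeeds with probability at least $0.9$. The cost is at most

$$\sum_{s\ge1}C(2^s\varepsilon)^{-4}8^s\le C\varepsilon^{-4}.$$

For the lower bound, take the largest $s$ with $2^{-s}/4\ge\varepsilon$, so that $s\ge1$ and $n_s\ge\varepsilon^{-3}/512$. Consider the functions $f_u$ of block $s$. Each evaluation is a known multiple of an evaluation in that block, and an $\varepsilon$-optimal point identifies the main point of $u$. By Section B, $N(\varepsilon)\ge0.3\,n_s2^{n_s}-1\ge2^{n_s}$. ∎

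### E. Proof of Theorem 2

For each $m$, let $\pi_m$ be an algorithm with budget at most $n$ that achieves accuracy $\varepsilon$ with probability at least $0.9$ on all $f\in\mathcal F$ with $f^*=m$. We use the following standard identity. If an algorithm queries $x_1,x_2,\dots$, the laws of its history under $f$ and $g$ satisfy

$$KL(P_f\|P_g)=\frac12E_f\sum_t\big(f(x_t)-g(x_t)\big)^2.\tag{4}$$

**The term $1/\rho$.** Cover $[-1,1]$ by $\lceil2/\rho\rceil$ intervals of width $\rho$, and run the algorithm for each interval twice. Apply median elimination to the recommendations. The success probability is at least $0.94$, and the cost is at most $Cn/\rho$.

**The term $\sqrt n\log(2/\varepsilon)$.** Let $m_{\min}=\inf_{f\in\mathcal F}f^*$, and choose $r\in\mathcal F$ with $r^*\le m_{\min}+\varepsilon/10$. By convexity and the minimax theorem, there is a distribution $p$ on $\Omega$ such that $E_{x\sim p}f(x)\ge m_{\min}$ for every $f\in\mathcal F$. If $f^*<r^*+\varepsilon/10$, a sample from $p$ has expected regret at most $\varepsilon/5$. It is then $\varepsilon$-optimal with probability at least $0.8$.

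Now suppose that $f^*\ge r^*+\varepsilon/10$. Set $\eta=1/(20\sqrt n)\le\varepsilon/20$, and consider the values $m_i=r^*+2(1-\eta)^i$ for $i=0,1,\dots$, ending with the first one that is at most $r^*+\varepsilon/10$. There are at most $C\sqrt n\log(2/\varepsilon)$ such values, and one satisfies

$$(1-\eta)f^*+\eta r^*\le m_i\le f^*.$$

The maximum of $g_t=(1-t)f+tr$ is continuous in $t$. It equals $f^*$ at $t=0$ and is at most the left-hand side at $t=\eta$. Hence, $g_t^*=m_i$ for some $t\le\eta$.

We have $g_t\in\mathcal F$ and $\|g_t-f\|_\infty\le2\eta$. By Eq. (4) and Pinsker's inequality, the histories of $\pi_{m_i}$ under $f$ and $g_t$ are within $0.05$ in total variation. Thus, when run on $f$, this algorithm returns an $(\varepsilon+4\eta)$-optimal point with probability at least $0.85$.

Draw two samples from $p$, run every $\pi_{m_i}$ twice, and apply median elimination to all the resulting points. This achieves accuracy $2\varepsilon$ with probability at least $0.91$, at the claimed cost.

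**The term $H$.** First, let $f$ have a finitely supported prior on $\mathcal F$. Let $X$ be its maximizer over $\Omega_0$, with ties broken in a fixed order. At any stage, with expectations taken under the current posterior, define

$$\bar f=E[f],\qquad \bar f_x=E[f\mid X=x],\qquad \hat x\in\arg\max\bar f.$$

By convexity, $\bar f$ and every $\bar f_x$ belong to $\mathcal F$. We stop and recommend $\hat x$ if

$$\Pr\big(E[f^*-f(\hat x)\mid X]\le1.6\varepsilon\big)\ge1/2.$$

By Markov's inequality, $\hat x$ is then $1.8\varepsilon$-optimal with posterior probability at least $1/18$.

We claim that, if this condition fails, some point $z\in\Omega$ satisfies

$$E\big(\bar f_X(z)-\bar f(z)\big)^2\ge c/n.\tag{5}$$

Since $f(X)\ge f^*-\varepsilon/10$, failure implies that $\bar f_X(X)-\bar f_X(\hat x)>1.5\varepsilon$ with probability at least $1/2$. Therefore, one of the events

$$\bar f(\hat x)-\bar f_X(\hat x)>\varepsilon/4,\qquad \bar f_X(X)>\bar f^{\,*}+5\varepsilon/4$$

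has probability at least $1/4$. For the first event, Eq. (5) holds with $z=\hat x$, because $n\ge\varepsilon^{-2}$.

For the second event, set $m=\bar f^{\,*}+5\varepsilon/4$. For each value $x$ of $X$ in this event, the segment from $\bar f$ to $\bar f_x$ contains a function $g_x\in\mathcal F$ with $g_x^*=m$. Consider the following test, which does not depend on $x$. Run $\pi_m$, evaluate its recommendation $\lceil C\varepsilon^{-2}\rceil$ times, and accept if the average exceeds $\bar f^{\,*}+\varepsilon/8$.

The test accepts with probability at least $0.8$ under $g_x$ and at most $0.1$ under $\bar f$. Pinsker's inequality, Eq. (4), and the pointwise bound $|g_x-\bar f|\le|\bar f_x-\bar f|$ give

$$E_{\bar f}\sum_t\big(\bar f_x(x_t)-\bar f(x_t)\big)^2\ge1.$$

The sum has at most $Cn$ terms, and the law of the queries under $\bar f$ does not depend on $x$. Averaging over $X$ proves Eq. (5).

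We query a point $z$ that satisfies Eq. (5). These choices can be made measurably, because the prior is finite and the functions are continuous. The observation $y$ is sub-Gaussian with variance proxy $2$, since $|f(z)|\le1$. The variational formula for the Kullback–Leibler divergence then gives

$$I(X;y)\ge\tfrac14E\big(\bar f_X(z)-\bar f(z)\big)^2\ge c/n.$$

Each query before stopping thus reduces the expected posterior entropy of $X$ by at least $c/n$. The initial entropy is at most $H$, so the expected number of queries is at most $CnH$. After truncation at twice this number, the algorithm achieves accuracy $1.8\varepsilon$ with probability at least $1/36$ under the prior.

It remains to remove the prior. By equicontinuity, $\mathcal F$ has a finite $\zeta$-net $\mathcal F_0\subseteq\mathcal F$ in the supremum norm for every $\zeta>0$. Consider the vectors of success probabilities on $\mathcal F_0$ achieved by algorithms with the above budget. They form a convex set, and for each prior on $\mathcal F_0$ one of them has mean at least $1/36$. By the separating hyperplane theorem, one algorithm succeeds with probability at least $1/37$ on every member of $\mathcal F_0$.

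The budget does not depend on $\zeta$. For sufficiently small $\zeta$, Eq. (4) therefore shows that this algorithm achieves accuracy $1.9\varepsilon$ with probability at least $1/40$ on all of $\mathcal F$. Running it $200$ times and applying median elimination gives accuracy $2\varepsilon$ with probability at least $0.9$, at cost at most $CnH$. ∎

### F. Upper Bounds in Theorem 3

The domain has at most $|U|+K2^{B+1}+q^2$ points, so $\log|\Omega|\le CJ\log n$.

Let $f=\sum_{u'}w_{u'}f_{u'}$ satisfy $l_p\le f^*\le l_p+1/J$. Because $f\ge0$, every point is $\varepsilon$-optimal if $f^*\le\varepsilon$. Otherwise, the maximum is attained at a main point $u$, with $f^*=v_{j(u)}w_u$ and $w_u>\varepsilon$. We call the value of a label or hash point, divided by $\varepsilon$, its *weight*.

*Step 1: restricting $j(u)$.* Set $\zeta=1003/(\varepsilon J)$. If $\zeta>\varepsilon/2$, then $J\le C_\varepsilon$, and we retain all values of $j$. Otherwise, draw $z\in\mathbb F_q$ uniformly. The weights of the points $(z,y)$, $y\in\mathbb F_q$, sum to one. Distinct polynomials in $U$ agree at fewer than $10J$ points. Hence, the weight of $(z,u(z))$ is at least $w_u$, and its expected excess over $w_u$ is at most $10J/q\le10/J$. With probability at least $0.99$, the excess is at most $1000/J$.

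Apply Lemma 3 to these $q$ points. Evaluate each returned point $J^2$ times to obtain an estimate $\hat w_y$ of its weight. With overall probability at least $0.97$, the point $y=u(z)$ is returned and satisfies $|\hat w_y-w_u|\le\zeta$. For every returned $y$ with $\hat w_y\ge\varepsilon/2$, retain the values of $j$ that satisfy

$$|v_j\hat w_y-l_p|\le\zeta+1/J.$$

On the above event, $j(u)$ is retained. Consecutive values of $v_j\hat w_y$ differ by at least $\varepsilon/(4J)$, so at most $C_\varepsilon$ values of $j$ are retained.

*Step 2: finding the label.* Apply Lemma 3 to the points $(\lambda,\emptyset)$ whose labels have a retained $j$. There are at most $C_\varepsilon q$ such points, and their weights sum to at most one. The resulting list contains $\lambda(u)$ with probability at least $0.99$.

*Step 3: finding the peak.* Starting from this list, extend the prefixes one bit at a time. At each of the $B$ levels, evaluate both extensions of every retained prefix $\lceil C_\varepsilon\log B\rceil$ times. Retain the $\lfloor16/\varepsilon\rfloor$ extensions with the largest estimated weights, or all of them if there are fewer.

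With probability at least $0.99$, all these estimates have errors below $\varepsilon/4$. The prefix of $u$ then has an estimate above $3\varepsilon/4$. Any prefix with such an estimate has weight above $\varepsilon/2$, and there are at most $2/\varepsilon$ such prefixes at each level. Hence, the prefix of $u$ survives. Finally, evaluate the main points of the surviving strings $\lceil C_\varepsilon\rceil$ times each, and recommend the one with the largest average. It is $\varepsilon$-optimal with probability at least $0.99$.

The total failure probability is at most $0.06$. The cost is at most $C_\varepsilon(q+J^2+B\log B)\le C_\varepsilon n$, because $J\le\sqrt n$ and $B\le C\sqrt n\log n$. Together with Section B, this proves Theorem 3. ∎
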